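# Exact Exponential Rates for Nonconvex Feasibility with Big Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic penalty model of Mishchenko and Richtárik handles a large number $m$ of constraints in $\mathbb R^d$ by averaging the squared distances to them. It rests on stochastic linear regularity, which asks this average to be at least $\gamma$ times the squared distance to the feasible set. For convex constraints, the same assumption makes it cheap to approach feasibility. We determine the cost for arbitrary closed sets.

Fix $\gamma\in(0,1)$ and $0<\varepsilon\le\sqrt\gamma$, and let $d,m\to\infty$. The worst-case number of rounds of projections needed to bring the distance to feasibility from $1$ down to $\varepsilon$ is $\Lambda^{d/2}e^{o(d)}$, where
$$\Lambda=\frac1\gamma,\qquad \Lambda=\frac1{\gamma(2-\gamma)},\qquad \Lambda=\max\Big\{1,\frac{1+2\gamma}{4\gamma}\Big\}.$$
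These values correspond to an arbitrary feasible set, to at most $N$ feasible points with $2\le N\le e^{o(d)}$, and to a unique feasible point. The lower bounds hold for all randomized methods. The matching methods are deterministic, and we count their projections but not their arithmetic. The last rate comes from an inequality for probability measures, which we prove by running two localization processes with opposite noise.

## 1 Introduction

Training a model under many side conditions leads to the problem
$$\min_{x\in\mathcal X}f(x),\qquad \emptyset\ne\mathcal X:=\bigcap_{j=1}^m\mathcal X_j\subseteq\mathbb R^d, \tag{1}$$
where projecting onto one set $\mathcal X_j$ is cheap and projecting onto $\mathcal X$ is not. For the *big constraints* regime, in which $m$ is large, Mishchenko and Richtárik [1] replace (1) by
$$\min_{x\in\mathbb R^d}f(x)+\lambda h(x),\qquad h(x):=\frac1{2m}\sum_{j=1}^m\operatorname{dist}(x,\mathcal X_j)^2. \tag{2}$$
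For smooth $f$ that is bounded below, and under a regularity assumption on the sets, they show that projecting a minimizer of (2) onto $\mathcal X$ solves (1) up to $O(1/\lambda)$.

### 1.1 Nonconvex constraints

The proof of that guarantee never uses convexity of the sets. The last appendix of [1] proposes nonconvex applications, among them unions of convex sets and sparsity constraints. The running time bounds of [1], in contrast, need $h$ to be convex.

This leaves open how much of the algorithmic theory survives when the regularity assumption is all we have. The question is already present for $f\equiv0$, where the task is to approach $\mathcal X$, and that is the case we study.

### 1.2 Contributions

We find the exact exponential growth rate, in the dimension, of the number of rounds of projections required as $d,m\to\infty$. We do so for every regularity constant $\gamma\in(0,1)$ and under three assumptions on the number of feasible points.

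With one feasible point, the cost is dimension-free for $\gamma>1/2$ and exponential for $\gamma<1/2$. A second feasible point makes it exponential for every $\gamma<1$. Further points leave the rate unchanged as long as their number is subexponential, and an unrestricted feasible set gives a third, larger rate. The lower bounds also apply to solving (2) to constant accuracy with a quadratic loss and $\lambda\ge2/\gamma^2$.

## 2 A Query Model for Big Constraints

### 2.1 Regularity

The sets $\mathcal X_j$ are closed, and we write $H:=2h$. The following assumption is in force throughout.

**Assumption 1** (Stochastic linear regularity [1, 2, 3]). For a given $\gamma\in(0,1)$ and all $x\in\mathbb R^d$, we have $H(x)\ge\gamma\operatorname{dist}(x,\mathcal X)^2$.

Since $\mathcal X\subseteq\mathcal X_j$ for every $j$, it follows that
$$\gamma\operatorname{dist}(x,\mathcal X)^2\le H(x)\le\operatorname{dist}(x,\mathcal X)^2. \tag{3}$$

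### 2.2 Counting queries

A *query* at $x$ is one round of projections. It returns a nearest point $\Pi_{\mathcal X_j}(x)$ for every $j$, with ties broken arbitrarily. We normalize the problem so that $\operatorname{dist}(0,\mathcal X)\le1$.

For $N\in\{1,2,\dots,\infty\}$, consider all instances with at most $N$ feasible points, where $N=\infty$ means no restriction. Let $Q_N=Q_N(d,m,\gamma,\varepsilon)$ be the smallest query budget with which a randomized method can, on each such instance, return a point within distance $\varepsilon$ of $\mathcal X$ with probability at least $1/2$. The method knows all the parameters, and computation between queries is free. If single projections are counted instead, the complexity lies between $Q_N$ and $mQ_N$.

**Conventions.** We assume $0<\varepsilon\le\sqrt\gamma$, and that $d$ and $m$ exceed a constant depending on $\gamma$. The condition on $m$ is needed only for the lower bounds. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\gamma$.

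### 2.3 Assumptions on $\mathcal X$

We treat three cases, in decreasing order of generality:

1. $\mathcal X$ is arbitrary.
2. $\mathcal X$ has few points, as when a signal is determined up to sign.
3. $\mathcal X$ is a single point, as in exact recovery.

### 2.4 Other approaches

For convex sets, projecting onto a random $\mathcal X_j$ contracts the expected squared distance to $\mathcal X$ by the factor $1-\gamma$ [2, 3]. For nonconvex sets, the closest results we know are the local linear rates of Lewis, Luke and Malick [4], Hesse and Luke [5], and Drusvyatskiy, Ioffe and Lewis [6]. They require transversality, or regularity of the individual sets, and they concern particular methods.

Hiding a random direction is a classical source of exponential lower bounds [7]. It has been applied to functions close to benign ones in [8, 9]. We use it too, with the added requirements that the answers be true projections and that no constant be lost in the exponent. Searching successively finer covers is also standard (see [10]), and the upper bound in Theorem 1 is simply that idea combined with Rogers' covering estimate. We know of no earlier work that determines any of the three rates.

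Our other two methods maintain a set of consistent candidates, as the center-of-gravity method does [7]. The proof of Lemma 2 borrows three ideas: the feedback scheme of Schalkwijk and Kailath [13], Eldan's stochastic localization [14] in the Bayesian form of [15], and coupling by reflection [16].

## 3 Complexity Theory

All upper bounds in this section are attained by deterministic methods.

### 3.1 No assumption on $\mathcal X$

**Theorem 1.** We have
$$\gamma^{-d/2}\,e^{-C(\sqrt d+d/m)}\le Q_\infty\le C\,d^{7/2}\,\gamma^{-d/2}\log\frac1\varepsilon .$$

*Proof.* See Appendices B and C. ∎

The upper bound comes from exhaustive search. In the worst case, therefore, knowing the projections themselves gives no better exponential rate than comparing values of $h$.

### 3.2 Few feasible points

**Theorem 2.** For every finite $N\ge2$,
$$\big(\gamma(2-\gamma)\big)^{-d/2}e^{-C(\sqrt d+d/m)}\le Q_N\le\big(\gamma(2-\gamma)\big)^{-d/2}e^{Cd^{2/3}(\log N)^{1/3}}\log\frac1\varepsilon .$$
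The lower bound holds already when $\mathcal X$ consists of two opposite points and each $\mathcal X_j$ is a union of four compact convex sets.

*Proof.* See Appendices B and D. ∎

For instance, the problem is exponentially hard at $\gamma=0.99$, where $H$ agrees everywhere with the squared distance to a pair of points to within one percent.

### 3.3 A unique feasible point

**Theorem 3.**

(i) If $\gamma\le1/2$, then
$$\Big(\frac{1+2\gamma}{4\gamma}\Big)^{d/2}e^{-C(\sqrt d+d/m)}\le Q_1\le\Big(\frac{1+2\gamma}{4\gamma}\Big)^{d/2}e^{C\sqrt{d\log d}}\log\frac1\varepsilon .$$
The lower bound holds already when each $\mathcal X_j$ is a union of at most three compact convex sets.

(ii) If $\mathcal X$ is convex, then the averaged projection $p=\frac1m\sum_j\Pi_{\mathcal X_j}(x)$ of any point $x$ satisfies
$$\operatorname{dist}(p,\mathcal X)\le2(1-\gamma)\operatorname{dist}(x,\mathcal X).$$
In particular, $Q_1\le C\log(1/\varepsilon)$ when $\gamma>1/2$.

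*Proof.* See Appendices B and E. ∎

Part (ii) gives dimension-free linear convergence with no convexity of the individual sets. Part (i) shows that no method can extend this to any $\gamma<1/2$.

### 3.4 Summary of key results

Fix $\gamma$ and $\varepsilon$, and let $d\to\infty$ with $m\to\infty$ at any speed. Theorems 1–3, together with the bound $Q_N\ge1$ noted in Appendix B, give
$$\frac2d\log Q_N\to\log\Lambda,$$
with $\Lambda$ as in Table 1. The same limits hold for single projections if also $\log m=o(d)$.

| Bound on the number of feasible points | $\Lambda$ | $\gamma=1/4$ | $\gamma=3/4$ | $\gamma\to0$ |
|---|---|---|---|---|
| $N=\infty$ | $\frac1\gamma$ | $4$ | $4/3$ | $\sim\frac1\gamma$ |
| $2\le N\le e^{o(d)}$ | $\frac1{\gamma(2-\gamma)}$ | $16/7$ | $16/15$ | $\sim\frac1{2\gamma}$ |
| $N=1$ | $\max\{1,\frac{1+2\gamma}{4\gamma}\}$ | $3/2$ | $1$ | $\sim\frac1{4\gamma}$ |

*Table 1: The query complexity is $\Lambda^{d/2}e^{o(d)}$.*

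For fixed $m$, our bounds determine $\frac2d\log Q_N$ only up to $O(1/m)+o(1)$. We also leave open the exact rate for $N=e^{\alpha d}$ with fixed $\alpha>0$.

### 3.5 Solving the penalty reformulation

**Corollary 1.** Let $f(x)=\frac12\|x\|^2$ and $\lambda\ge2/\gamma^2$. The lower bounds of Theorems 1, 2 and 3(i) hold, on the corresponding classes, for any method that solves (2) to additive accuracy $1/2$ with probability at least $1/2$.

*Proof.* The optimal value of (2) is at most $1/2$, because $\operatorname{dist}(0,\mathcal X)\le1$. An approximate solution $x$ therefore has $\lambda h(x)\le1$. By (3), $\operatorname{dist}(x,\mathcal X)^2\le2/(\gamma\lambda)\le\gamma$. ∎

Thus convexity of the sets cannot simply be dropped from the complexity results of [1], even for a known and perfectly conditioned loss.

## 4 Two-Cut Method

We now describe the method behind Theorem 3(i). Put $\omega:=(1-\gamma)/\gamma$. From a query at $x$, we keep the mean and the variance of the projections:
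$$p:=\frac1m\sum_j\Pi_{\mathcal X_j}(x),\qquad \sigma^2:=\frac1m\sum_j\|\Pi_{\mathcal X_j}(x)-p\|^2 .$$
Note that $H(x)=\|x-p\|^2+\sigma^2$.

**Lemma 1.** If $\mathcal X$ is convex, then $\operatorname{dist}(p,\mathcal X)^2\le\omega\sigma^2$.

*Proof.* See Appendix E. ∎

When $\mathcal X=\{x^*\}$, a query thus yields two cuts. By (3), the point $x^*$ lies outside a ball around $x$. By Lemma 1, it lies inside a ball around $p$. The next lemma lets us place the query so that one of the cuts is deep, whatever the answer.

For a probability measure $\mu$, let $b(\mu)$ be its mean and let $V(\mu):=\int\|y-b(\mu)\|^2\,d\mu(y)$. Define
$$G(\mu_1,\mu_2):=V(\mu_2)+\|b(\mu_1)-b(\mu_2)\|^2-\omega V(\mu_1).$$

**Lemma 2.** For any $\omega\ge1$ and $v>0$ there is $C=C(\omega,v)$ such that the following holds for $d\ge C$. Let $\nu$ be a probability measure on the unit ball of $\mathbb R^d$ with $V(\nu)\ge v$. Then there are probability measures $\mu_1,\mu_2\le K\nu$ with $G(\mu_1,\mu_2)\ge d^{-1/2}$, where
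$$K=\Big(\frac{\omega+3}4\Big)^{d/2}e^{C\sqrt{d\log d}} .$$

*Proof.* See Appendix F. ∎

The base $(\omega+3)/4$ equals $(1+2\gamma)/(4\gamma)$. To see where it comes from, let $\nu$ be uniform on the sphere and restrict it to two opposite caps at height $\kappa$. Each cap has mass about $(1-\kappa^2)^{d/2}$, and $G\approx1+3\kappa^2-\omega(1-\kappa^2)$. This changes sign at $1-\kappa^2=4/(\omega+3)$. The lemma says that no measure is much worse than the sphere.

**Algorithm 1: Two-Cut Method (one phase, $\gamma\le1/2$)**

Start with $S=\{y:\|y\|\le1\}$ and $\tau=1/(4\omega\sqrt d)$. Repeat the following steps.

1. Let $\nu$ be the uniform distribution on $S$.
2. If $V(\nu)<\gamma/16$, set $x=b(\nu)$. Otherwise take $\mu_1,\mu_2$ from Lemma 2 with $v=\gamma/16$, and set
$$x=b(\mu_1)+\frac{b(\mu_1)-b(\mu_2)}{\omega}.$$
3. Query $x$. If $H(x)\le\gamma/4$, return $x$.
4. Delete from $S$ every $y$ with $\max\{F_1(y),F_2(y)\}>\tau$, where
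$$F_1(y):=H(x)-\|x-y\|^2,\qquad F_2(y):=\frac{\|p-y\|^2}{\omega}-\sigma^2 .$$

# Supplementary Material

## A Basic facts and notation

We write $B(c,r)$ for the closed Euclidean ball. For every probability measure $\mu$ of bounded support,
$$\int\|x-y\|^2\,d\mu(y)=\|x-b(\mu)\|^2+V(\mu). \tag{4}$$

**Proposition 1** (Rogers [11, 12]).

(a) For $n\ge3$, the space $\mathbb R^n$ has a periodic covering by unit balls of density at most $\vartheta_n:=n\log n+n\log\log n+5n$.

(b) There is an absolute constant $C$ such that, for $d\ge9$ and $0<\rho<1$, the unit ball of $\mathbb R^d$ can be covered by at most $Cd^{5/2}\rho^{-d}$ balls of radius $\rho$.

**Proposition 2.** If $u$ is uniform on the unit sphere of $\mathbb R^n$, $e$ is a unit vector and $0<\kappa<1$, then
$$\Pr(|\langle u,e\rangle|\ge\kappa)\le(1-\kappa^2)^{(n-1)/2}.$$

*Proof.* The convex hull of each cap lies in the half-ball of radius $\sqrt{1-\kappa^2}$ with the same base. Surface area is monotone under inclusion of convex bodies. ∎

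A *phase* starts from $\operatorname{dist}(0,\mathcal X)\le1$ and ends at the first query with $H(x)\le\gamma/4$. By (3), that query has $\operatorname{dist}(x,\mathcal X)\le1/2$. Our classes are invariant under translation and scaling, so $\lceil\log_2(1/\varepsilon)\rceil\le C\log(1/\varepsilon)$ phases reach accuracy $\varepsilon$.

## B Lower Bounds

First, $Q_N\ge1$ for every $N$. To see this, let all the sets equal $\{u\}$ for one random unit vector $u$. By Proposition 2, a fixed output lies within $\sqrt\gamma$ of $u$ with probability at most $\gamma^{(d-1)/2}<1/2$. This settles the lower bound of Theorem 3(i) at $\gamma=1/2$.

For the remaining cases, set
$$k=\min\{m,\lfloor\sqrt d\rfloor\},\qquad n=d-k,\qquad \zeta=\frac2{k(1-\gamma)},\qquad \gamma'=\frac\gamma{1-\zeta}=\gamma+O(1/k).$$
Since $d$ and $m$ are large, we have $\gamma<\gamma'<1$, and $\gamma'<1/2$ if $\gamma<1/2$. We write points of $\mathbb R^d$ as $(x,z)\in\mathbb R^n\times\mathbb R^k$. Let $l(j)\in\{1,\dots,k\}$ be congruent to $j$ modulo $k$.

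**Lemma 3.** Let $Y,P\subseteq\mathbb R^n$ be closed and nonempty, let $\sigma>0$, and suppose that
$$\operatorname{dist}(x,P)^2+\sigma^2\ge\gamma'\operatorname{dist}(x,Y)^2\qquad\text{for all }x\in\mathbb R^n. \tag{5}$$
Then the sets
$$\mathcal X_j=(Y\times\{0\})\cup\big(P\times\{\pm\sigma e_{l(j)}\}\big)$$
have intersection $Y\times\{0\}$ and satisfy Assumption 1.

*Proof.* The intersection is as stated because $k\ge2$. Fix $(x,z)$ and a nearest point in each $\mathcal X_j$. Let $\pi_l$ be the fraction of all indices $j$ whose nearest point lies in $P\times\{\pm\sigma e_l\}$, and let $\pi=\sum_l\pi_l$. Let $w\in\mathbb R^k$ be the average of the second components of the $m$ nearest points.

Since $\pi_l\le2/k$, we have $\|w\|^2\le\sigma^2\sum_l\pi_l^2\le2\pi\sigma^2/k$. Hence
$$2\langle z,w\rangle\le(1-\gamma)\|z\|^2+\zeta\pi\sigma^2 .$$
Expanding the squared distances gives
$$\begin{aligned}
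H(x,z)&=(1-\pi)\operatorname{dist}(x,Y)^2+\pi\big(\operatorname{dist}(x,P)^2+\sigma^2\big)+\|z\|^2-2\langle z,w\rangle\\
&\ge(1-\pi)\operatorname{dist}(x,Y)^2+\pi(1-\zeta)\big(\operatorname{dist}(x,P)^2+\sigma^2\big)+\gamma\|z\|^2 .
\end{aligned}$$
By (5), this is at least $\gamma\big(\operatorname{dist}(x,Y)^2+\|z\|^2\big)$. ∎

**Lemma 4.** Fix $\sigma\ge\sqrt\gamma$ and a closed convex set $P_0\subseteq\mathbb R^n$. Let $(Y,P)$ be a random pair as in Lemma 3, with $P\subseteq P_0$, $|Y|\le N$ and $\operatorname{dist}(0,Y)\le1$. Call $x\in\mathbb R^n$ *blind* if
$$\Pi_{P_0}(x)\in P\qquad\text{and}\qquad\operatorname{dist}(x,P_0)^2+\sigma^2<\operatorname{dist}(x,Y)^2 .$$
If every fixed $x$ is blind with probability at least $1-\eta$, then $Q_N+1\ge1/(2\eta)$.

*Proof.* Use the instance of Lemma 3, with ties broken lexicographically. We have $\operatorname{dist}(z,\{\pm\sigma e_l\})^2\le\|z\|^2+\sigma^2$. So if $x$ is blind, the nearest points to $(x,z)$ in $\mathcal X_j$ are exactly its nearest points in $P_0\times\{\pm\sigma e_{l(j)}\}$. These do not depend on $(Y,P)$. Moreover, $(x,z)$ is at distance more than $\sigma\ge\varepsilon$ from $\mathcal X$.

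Fix the random seed of a method with budget $q$, and answer its queries by projecting onto the sets $P_0\times\{\pm\sigma e_{l(j)}\}$. The queries and the output form a fixed list of at most $q+1$ points. If all their first components are blind, the real run produces the same list and fails. The success probability is therefore at most $(q+1)\eta$. Averaging over the seed completes the proof. ∎

**Construction for Theorem 1.** Let $Y$ be the set of centers of the covering in Proposition 1(a), shifted by a uniformly random vector from a period cell. Take $P=P_0=\mathbb R^n$ and $\sigma^2=\gamma'$. Since $\operatorname{dist}(x,Y)\le1$ everywhere, (5) holds. A point $x$ is blind unless $B(x,\sigma)$ meets $Y$. The expected number of points of $Y$ in this ball is at most $\eta:=\vartheta_n\sigma^n$.

In the other two constructions, $u$ is a uniformly random unit vector, $Y\subseteq\{u,-u\}$, $P_0=B(0,\kappa)$ and $\sigma^2=1-\kappa^2$. Suppose that
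$$x=0\qquad\text{or}\qquad|\langle x,u\rangle|<\kappa\|x\|. \tag{6}$$
Then the second condition for blindness holds. For $x=0$ it reads $\sigma^2<1$, and otherwise
$$\operatorname{dist}(x,P_0)^2+\sigma^2\le\|x\|^2-2\kappa\|x\|+1<\|x\pm u\|^2 .$$
By Proposition 2, condition (6) fails with probability at most $\eta:=\sigma^{n-1}$.

**Construction for Theorem 2.** Take $Y=\{u,-u\}$, $P=P_0$ and $\kappa=1-\gamma'$, so that $\sigma^2=\gamma'(2-\gamma')$. Condition (6) implies blindness.

To check (5), note that $\operatorname{dist}(x,Y)^2\le\|x\|^2+1$. For $\|x\|\ge\kappa$,
$$\operatorname{dist}(x,P)^2+\sigma^2=\|x\|^2-2\kappa\|x\|+1\ge(1-\kappa)(\|x\|^2+1).$$
For $\|x\|<\kappa$, we have $\sigma^2=\gamma'(1+\kappa)\ge\gamma'(\|x\|^2+1)$.

**Construction for Theorem 3(i).** Take
$$Y=\{u\},\qquad P=\{p\in P_0:\langle p,u\rangle\ge-\kappa^2\},\qquad\kappa^2=\frac{1-2\gamma'}{1+2\gamma'},$$
so that $\sigma^2=4\gamma'/(1+2\gamma')$. Under (6), the point $\Pi_{P_0}(x)$ lies in $P$, and hence $x$ is blind.

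Every $p\in P$ satisfies $\|p-u\|^2\le1+3\kappa^2=\frac{1-\gamma'}{\gamma'}\sigma^2$. By the Cauchy–Schwarz inequality,
$$\gamma'\|x-u\|^2\le\|x-p\|^2+\frac{\gamma'}{1-\gamma'}\|p-u\|^2\le\|x-p\|^2+\sigma^2,$$
which gives (5).

**Conclusion.** In each construction, $\sigma^2\ge\gamma$, and $\sigma^{-2}$ is the value of $\Lambda$ in Table 1 with $\gamma'$ in place of $\gamma$. Therefore
$$\log\frac1\eta\ge\frac{d-k-1}2\log\Lambda(\gamma')-O(\log d)\ge\frac d2\log\Lambda(\gamma)-O\Big(k+\frac dk\Big).$$
Here $k+d/k=O(\sqrt d+d/m)$. For large $d$ and $m$ we have $\eta\le1/4$, so Lemma 4 gives $Q_N\ge1/(4\eta)$. This proves all three lower bounds. ∎

## C Upper Bound under No Assumption on $\mathcal X$

Suppose that $\operatorname{dist}(c,\mathcal X)\le r$, and let $\rho=(1-1/d)\sqrt\gamma$. By Proposition 1(b), we can cover $B(c,r)$ by $O(d^{5/2}\gamma^{-d/2})$ balls of radius $\rho r$. Query all their centers, and let $c'$ minimize $H$ among them.

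One center lies within $\rho r$ of $\mathcal X$, so (3) gives
$$\gamma\operatorname{dist}(c',\mathcal X)^2\le H(c')\le\rho^2r^2 .$$
Thus $\operatorname{dist}(c',\mathcal X)\le(1-1/d)r$. Repeating this $\lceil d\log(1/\varepsilon)\rceil$ times proves the upper bound of Theorem 1. ∎

## D Upper Bound with Few Feasible Points

Let $a=(\log N/d)^{1/3}$. The error factor in Theorem 2 is $e^{Cad}$. We may assume that $a$ is smaller than a constant depending on $\gamma$, since otherwise Theorem 1 gives the claim. As $N\ge2$, it follows that $a^2d=(\log N)/a$ is large and that $1/d\le2a^3$. We bound the length of one phase.

### D.1 Candidates

Put
$$k_0=\Big\lceil\frac2{a^2}\log\frac8{\sqrt\gamma}\Big\rceil,\qquad R=4k_0+9,\qquad\theta=\frac1{16N}.$$
All queries will lie in $B(0,2k_0+4)$, so their nearest points in $\mathcal X$ lie in $B(0,R)$. Let $\Gamma$ be a $(1/d)$-net of $B(0,R)$ with $|\Gamma|\le(3Rd)^d$.

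A *candidate* is a tuple $Y\in\Gamma^N$, viewed as a set, with $\operatorname{dist}(0,Y)\le2$. After a query at $x$, we keep only the candidates satisfying
$$\sqrt\gamma\,\big(\operatorname{dist}(x,Y)-1/d\big)\le\sqrt{H(x)}\le\operatorname{dist}(x,Y)+1/d. \tag{7}$$
Round $\mathcal X\cap B(0,R)$ to $\Gamma$, repeating points if necessary. By (3), the resulting candidate is never deleted.

### D.2 Choosing a ball

Let $\pi(c,r)$ be the fraction of the remaining candidates that meet $B(c,r)$. Start from $(c,r)=(0,2)$, where $\pi=1$. As long as $r>\sqrt\gamma/4$ and some $c'\in B(c,r)$ satisfies
$$\pi\big(c',r\sqrt{1-a^2}\big)\ge\theta\,\pi(c,r),$$
replace $(c,r)$ by $(c',r\sqrt{1-a^2})$. This uses no queries and stops after at most $k_0$ moves. At the end,
$$\|c\|\le2k_0,\qquad\pi(c,r)\ge\theta^{k_0}\ge e^{-O(ad)} .$$

If $r\le\sqrt\gamma/4$, we query $c$. Unless the phase ends, $\sqrt{H(c)}>\sqrt\gamma/2>r+1/d$. Then (7) deletes at least a fraction $\pi(c,r)$ of the candidates.

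### D.3 Choosing the query

Suppose now that $r>\sqrt\gamma/4$. Use coordinates in which $B(c,r)$ is the unit ball. Pick a uniformly random remaining candidate that meets this ball, and let $\mu$ be the law of its point of smallest norm, with ties broken by a fixed rule. Let $Y'$ be uniform among all remaining candidates.

For a unit vector $e$, the cap $\{y:\|y\|\le1,\ \langle y,e\rangle\ge a\}$ lies in $B(ae,\sqrt{1-a^2})$. Since no further move was possible,
$$\mu\big(\|y\|^2\le1-a^2\big)\le\theta,\qquad\mu\big(\langle y,e\rangle\ge a\big)\le\theta,\qquad\Pr\big(\operatorname{dist}(0,Y')^2\le1-a^2\big)\le\theta. \tag{8}$$

Draw $y\sim\mu$, $\xi\sim\mathcal N(0,I/d)$ and $Y'$ independently, and set
$$\kappa=1-\gamma+6a,\qquad z=\kappa y+\sqrt{1-\kappa^2}\,\xi,\qquad r_-^2=2\gamma-9a,\qquad r_+^2=2-7a .$$

*Many candidates are near $z$.* Let $E_1$ be the event that
$$\|y\|^2\ge1-a^2,\qquad\big|\|\xi\|^2-1\big|\le a,\qquad|\langle y,\xi\rangle|\le a .$$
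By (8) and Chebyshev's inequality, it fails with probability at most $\theta+3/(a^2d)\le1/16$. On $E_1$,
$$\big|\|z\|^2-1\big|\le2a,\qquad\|z-y\|^2\le2(1-\kappa)+3a=r_-^2 .$$
Also on $E_1$, the conditional density of $z$ given $y$, relative to $\mathcal R:=\mathcal N(0,I/d)$, is
$$(1-\kappa^2)^{-d/2}e^{d(\|z\|^2-\|\xi\|^2)/2}\le K_1:=(1-\kappa^2)^{-d/2}e^{3ad/2}.$$
Let $A$ be the set of points $z$ with $\mu(B(z,r_-))<1/(16K_1)$. Then
$$\Pr(E_1,\ z\in A)\le K_1\int_A\mu(B(z,r_-))\,d\mathcal R(z)\le\frac1{16}.$$

*Many candidates are far from $z$.* Let $E_2$ be the event that every $y'\in Y'$ satisfies
$$\|y'\|^2\ge1-a^2,\qquad\langle y,y'\rangle\le a\|y'\|,\qquad\langle\xi,y'\rangle\le a\|y'\| .$$
By (8) and a union bound, it fails with probability at most $\theta+N\theta+Ne^{-a^2d/2}\le1/8$. On $E_1\cap E_2$, every $y'\in Y'$ satisfies
$$\|z-y'\|^2\ge1-2a+\|y'\|^2-4a\|y'\|\ge r_+^2 .$$

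With probability at least $3/4$, both events hold and $z\notin A$. Since $Y'$ is independent of $z$, there is a fixed point $z$ with
$$\|z\|\le2,\qquad\mu(B(z,r_-))\ge\frac1{16K_1},\qquad\Pr\big(\operatorname{dist}(z,Y')\ge r_+\big)\ge\frac12 .$$

Query this point, which is $x=c+rz$ in the original coordinates. At least a fraction $\pi(c,r)/(16K_1)$ of the candidates are within distance $rr_-$ of $x$. At least half are at distance $rr_+$ or more. Since $\gamma r_+^2-r_-^2\ge2a$,
$$r\big(\sqrt\gamma\,r_+-r_-\big)\ge\frac{a\sqrt\gamma}8>\frac2d .$$
Hence no value of $H(x)$ satisfies (7) for members of both groups, and one group is deleted entirely.

### D.4 Counting queries

Every query that does not end the phase deletes at least a fraction $\theta^{k_0}/(16K_1)$ of the candidates. One candidate always remains, so the number of queries is at most
$$1+16K_1\theta^{-k_0}N\log|\Gamma|\le\big(\gamma(2-\gamma)\big)^{-d/2}e^{O(ad)} .$$
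Here we used $1-\kappa^2=\gamma(2-\gamma)-O(a)$ and $\log N=a^3d$. This proves the upper bound of Theorem 2. ∎

## E Upper Bounds with a Unique Feasible Point

**Proof of Lemma 1.** The projections of $x$ belong to their respective sets. So (3) and (4) give, for every $z$,
$$\|z-p\|^2+\sigma^2\ge H(z)\ge\gamma\operatorname{dist}(z,\mathcal X)^2 .$$
Let $\bar p=\Pi_{\mathcal X}(p)$ and $z=\bar p+(p-\bar p)/(1-\gamma)$. Since $\mathcal X$ is convex, $\Pi_{\mathcal X}(z)=\bar p$. Therefore
$$\sigma^2\ge\frac{\gamma-\gamma^2}{(1-\gamma)^2}\|p-\bar p\|^2=\frac{\|p-\bar p\|^2}\omega .\qquad∎$$

**Proof of Theorem 3(ii).** Let $r=\operatorname{dist}(x,\mathcal X)$ and $r'=\operatorname{dist}(p,\mathcal X)$. By (3) and Lemma 1,
$$r^2\ge\|x-p\|^2+\sigma^2\ge(r-r')^2+r'^2/\omega .$$
Since $1+1/\omega=1/(1-\gamma)$, this rearranges to $r'\le2(1-\gamma)r$. ∎

**Proof of the upper bound in Theorem 3(i).** We analyze Algorithm 1. Here $\omega\ge1$ and $\|x^*\|\le1$, so
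$$\|x\|\le3,\qquad H(x)\le16,\qquad\|p\|\le7 .$$
Thus $F_1$ and $F_2$ are $16$-Lipschitz on the unit ball. By (3) and Lemma 1, both are nonpositive at $x^*$. It follows that both are at most $32$ on $S$. It also follows that no point of $B(0,1)\cap B(x^*,\tau/16)$ is ever deleted, so $S$ always contains a ball of radius $\tau/32$.

Consider an iteration that does not end the phase, and let $A\subseteq S$ be the set it deletes.

If $V(\nu)<\gamma/16$, then Markov's inequality shows that at least half of $S$ satisfies $\|y-x\|^2<\gamma/8$. These points have $F_1(y)>\gamma/8\ge\tau$. Hence $\nu(A)\ge1/2$.

Otherwise, write $b_i=b(\mu_i)$. By (4),
$$\int F_1\,d\mu_1+\int F_2\,d\mu_2=\|x-p\|^2+\frac{\|p-b_2\|^2}\omega-\|x-b_1\|^2-V(\mu_1)+\frac{V(\mu_2)}\omega .$$
Whatever $p$ is, the first two terms on the right sum to at least $\|x-b_2\|^2/(1+\omega)$. Our choice of $x$ gives
$$\frac{\|x-b_2\|^2}{1+\omega}-\|x-b_1\|^2=\frac{\|b_1-b_2\|^2}\omega .$$
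So the two integrals sum to at least $G(\mu_1,\mu_2)/\omega\ge4\tau$. On the other hand, each is at most $\tau+32K\nu(A)$, because $\mu_i\le K\nu$. Hence $\nu(A)\ge\tau/(32K)$.

In both cases the volume of $S$ is multiplied by at most $1-\tau/(32K)$. It never falls below $(\tau/32)^d$ times its initial value. A phase therefore makes at most
$$1+\frac{32K}\tau\,d\log\frac{32}\tau\le\Big(\frac{1+2\gamma}{4\gamma}\Big)^{d/2}e^{O(\sqrt{d\log d})}$$
queries. ∎

## F Proof of Lemma 2

In this section, constants depend on $\omega$ and $v$, and $d$ is large. Set
$$\beta=\sqrt{\frac{\log d}d},\qquad s=\beta d,\qquad\delta=d^{-2}.$$
Let $T$ be the smallest integer for which $\Theta:=(1+\beta)^T$ satisfies
$$4\Theta\ge\omega+3+\frac{20\omega\beta}v. \tag{9}$$
Since $\log(1+\beta)\ge\beta/(1+\beta)$, minimality of $T$ gives
$$\beta T\le(1+\beta)\log\Theta\le\log\frac{\omega+3}4+O(\beta). \tag{10}$$

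### F.1 Two coupled processes

Start with $\mu_1=\mu_2=\nu$ and perform the following step $T$ times, with fresh randomness each time.

Draw $y_1\sim\mu_1$, $y_2\sim\mu_2$ and $Z\sim\mathcal N(0,I)$ independently. Put $Z_1=Z$ and $Z_2=-Z$. Let $\rho_i$ be the smallest multiple of $\delta$ strictly greater than $\|y_i-b(\mu_i)\|$, and set
$$\phi_i=\frac{y_i-b(\mu_i)}{\rho_i},\qquad\xi_i=\sqrt s\,\phi_i+Z_i .$$
Replace $\mu_i$ by $\mu_i'$, the conditional law of $y_i$ given only its own observation $(\rho_i,\xi_i)$.

Note that $\|\phi_i\|\le1$ and that $\rho_i$ lies in a fixed set of $J:=2d^2+1$ values. For the measures obtained after $t$ steps, define
$$W_t=\mathbb E\sqrt{V(\mu_1)V(\mu_2)}\le1,\qquad D_t=\mathbb E\|b(\mu_1)-b(\mu_2)\|^2 .$$

### F.2 The variances shrink and the means separate

We claim that
$$(1+\beta)W_{t+1}\le W_t+3\delta,\qquad D_{t+1}-D_t\ge4\beta\,(2W_{t+1}-W_t-3\delta). \tag{11}$$

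Condition on the current pair of measures. By independence,
$$\mathbb E[\rho_1\rho_2]\le\big(\sqrt{V(\mu_1)}+\delta\big)\big(\sqrt{V(\mu_2)}+\delta\big)\le\sqrt{V(\mu_1)V(\mu_2)}+3\delta. \tag{12}$$

Let $\mathbb E_\rho$ denote expectation given also $(\rho_1,\rho_2)$. Under this conditioning, $y_1$, $y_2$ and $Z$ remain independent, and $(y_i,Z_i)$ has the same law as it has given $\rho_i$ alone. With $\hat\phi_i=\mathbb E_\rho[\phi_i\mid\xi_i]$, we therefore have
$$\Delta_i:=b(\mu_i')-b(\mu_i)=\rho_i\hat\phi_i,\qquad U_i:=\mathbb E_\rho V(\mu_i')=\rho_i^2\,\mathbb E_\rho\|\phi_i-\hat\phi_i\|^2 .$$

The linear estimator $\sqrt s\,\xi_i/(d+s)$ of $\phi_i$ has mean squared error at most $d/(d+s)=1/(1+\beta)$. The conditional mean does at least as well. Together with the Cauchy–Schwarz inequality, this gives
$$\mathbb E_\rho\sqrt{V(\mu_1')V(\mu_2')}\le\sqrt{U_1U_2}\le\frac{\rho_1\rho_2}{1+\beta}. \tag{13}$$
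Combining (12) and (13) proves the first inequality in (11).

Next, $\mathbb E_\rho\langle\phi_i-\hat\phi_i,\xi_i\rangle=0$ and $\mathbb E_\rho\langle\phi_i,Z_i\rangle=0$. Substituting $\xi_i=\sqrt s\,\phi_i+Z_i$ into the first identity yields
$$\mathbb E_\rho\langle\hat\phi_i,Z_i\rangle=\sqrt s\,\mathbb E_\rho\langle\phi_i-\hat\phi_i,\phi_i\rangle=\frac{\sqrt s\,U_i}{\rho_i^2}.$$
Because the two noises are opposite, their contributions add:
$$\mathbb E_\rho\langle\Delta_1-\Delta_2,Z\rangle=\sqrt s\Big(\frac{U_1}{\rho_1}+\frac{U_2}{\rho_2}\Big).$$
Since $\mathbb E_\rho\|Z\|^2=d$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\rho\|\Delta_1-\Delta_2\|^2\ge\beta\Big(\frac{U_1}{\rho_1}+\frac{U_2}{\rho_2}\Big)^2\ge4\beta\frac{U_1U_2}{\rho_1\rho_2}\ge4\beta\big(2\sqrt{U_1U_2}-\rho_1\rho_2\big).$$
Given the current pair of measures, each $\Delta_i$ has mean zero. Hence $D_{t+1}-D_t=\mathbb E\|\Delta_1-\Delta_2\|^2$. Now (12) and the first inequality in (13) prove the second inequality in (11).

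### F.3 A random pair with $\mathbb EG\ge\beta$

After $T$ steps, let $\mu_-$ be the measure with the smaller variance and $\mu_+$ the other.

If $W_T<v/(2\omega)$, then
$$\mathbb E\,G(\mu_-,\nu)\ge v-\omega W_T\ge v/2\ge\beta .$$

Suppose instead that $W_T\ge v/(2\omega)$, which exceeds $3\delta/\beta$. The first inequality in (11) says that
$$W_t-3\delta/\beta\ge(1+\beta)(W_{t+1}-3\delta/\beta).$$
So $W_t\ge(1+\beta)^{T-t}(W_T-3\delta/\beta)$. Summing the second inequality in (11), and using $D_0=0$ and $W_0\le1$, we obtain
$$\begin{aligned}
D_T&\ge4\beta\sum_{t<T}W_t-8\beta-12\beta\delta T\\
&\ge4(\Theta-1)\Big(W_T-\frac{3\delta}\beta\Big)-8\beta-12\beta\delta T\\
&\ge4(\Theta-1)W_T-9\beta .
\end{aligned}$$
The last step holds because $\Theta$ and $\beta T$ are bounded and $\delta=o(\beta^2)$.

Since $V(\mu_-)\le\sqrt{V(\mu_1)V(\mu_2)}\le V(\mu_+)$, inequality (9) now gives
$$\mathbb E\,G(\mu_-,\mu_+)\ge D_T-(\omega-1)W_T\ge(4\Theta-3-\omega)W_T-9\beta\ge\beta .$$

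### F.4 The densities are rarely large

This step is the usual strong converse argument for a channel with a power constraint. Fix $i$, and let $\mathcal T=(\rho^t,\xi^t)_{t<T}$ be the observations of process $i$.

Consider a second experiment, in which a single $y\sim\nu$ is drawn once and used at every step, with fresh noises $Z^t$. By induction and Bayes' rule, $\mathcal T$ has the same law in both experiments. In the second experiment, the final measure $\mu_i$ is the law of $y$ given $\mathcal T$.

Take as reference the law under which all observations are independent, each $\rho^t$ is uniform on its $J$ values, and each $\xi^t$ is standard Gaussian. Let $\ell(y,\mathcal T)$ be the density of $\mathcal T$ given $y$ relative to this reference, and let $\bar\ell(\mathcal T)=\int\ell(y,\mathcal T)\,d\nu(y)$. Then $d\mu_i/d\nu=\ell/\bar\ell$. Since $\bar\ell$ is the density of $\mathcal T$, we have $\Pr(\bar\ell<1/d)\le1/d$.

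Along the second experiment,
$$\log\ell(y,\mathcal T)=T\log J+\sum_{t<T}\Big(\frac s2\|\phi^t\|^2+\sqrt s\,\langle\phi^t,Z^t\rangle\Big).$$
Given $y$ and the past, $\langle\phi^t,Z^t\rangle$ is a centered Gaussian of variance at most $1$. By the Chernoff bound, $\sqrt s\sum_t\langle\phi^t,Z^t\rangle$ exceeds $\sqrt{2sT\log d}$ with probability at most $1/d$.

Define
$$K_0=d\,J^T\exp\Big(\frac{sT}2+\sqrt{2sT\log d}\Big),\qquad e(\mu)=\mu\Big(\frac{d\mu}{d\nu}>K_0\Big).$$
We have shown that $\mathbb E\,e(\mu_i)\le2/d$ for $i=1,2$, and clearly $e(\nu)=0$. By (10), and since $T\log J=O(\beta^{-1}\log d)$,
$$K_0\le\Big(\frac{\omega+3}4\Big)^{d/2}e^{O(\sqrt{d\log d})} .$$

### F.5 Truncation

Let $(\alpha_1,\alpha_2)$ be the random pair found in Section F.3, that is, $(\mu_-,\nu)$ or $(\mu_-,\mu_+)$. The quantity
$$G(\alpha_1,\alpha_2)-13\omega\big(e(\alpha_1)+e(\alpha_2)\big)$$
has expectation at least $\beta-52\omega/d\ge d^{-1/2}$. Fix an outcome for which it is at least $d^{-1/2}$. Since $G\le4$ for measures on the unit ball, both $e(\alpha_1)$ and $e(\alpha_2)$ are less than $1/2$.

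Condition $\alpha_i$ on the set $\{d\alpha_i/d\nu\le K_0\}$. The resulting measure is at most $2K_0\nu$. The mean $b_i$ moves by at most $2e(\alpha_i)$, and the second moment $M_i=\int\|y\|^2\,d\alpha_i$ changes by at most $e(\alpha_i)$. Since
$$G=M_2-2\langle b_1,b_2\rangle+(1+\omega)\|b_1\|^2-\omega M_1,$$
the value of $G$ changes by at most
$$(8+5\omega)\,e(\alpha_1)+5\,e(\alpha_2)\le13\omega\big(e(\alpha_1)+e(\alpha_2)\big).$$
The two conditioned measures therefore satisfy $G\ge d^{-1/2}$, and both are at most $2K_0\nu$. This proves Lemma 2. ∎
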